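# Universality of Continuous Linear Programs and the Limits of Exact Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider continuous linear programs of Bellman type with constant coefficients, bounded variables and a finite horizon. We prove that every lower semicontinuous convex function from $[-1,1]^m$ to $[-1,1]\cup\{+\infty\}$ is a perturbation function of such a program. The matrices and the cost vector are integer and depend only on $m$; the function is selected by a real right-hand side. Consequently, there is one program for which no general augmented Lagrangian satisfying a mild equicontinuity condition is exact at all feasible right-hand sides. With integer data, the optimal value can be a noncomputable number, and feasibility is undecidable. So is the existence of an exact penalty representation, already for a scalar perturbation and a power augmenting function.

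**Keywords** General augmented Lagrangian · Exact penalty representation · Perturbation function · Continuous linear programming · Chattering · Undecidability

## 1 Introduction

Augmented Lagrangian duality reduces strong duality and exact penalization to properties of the perturbation function, see Rockafellar and Wets [1, Chap. 11] and Huang and Yang [2]. Burachik, Iusem and Melo [3] carried out this reduction in Hausdorff spaces, for coupling functions whose valley at zero may be arbitrarily steep. In their scheme, a feasible dual problem has no gap when the perturbation function is lower semicontinuous (lsc) at the origin. The penalty is exact when, in addition, the coupling function supports the perturbation function near the origin. This last property is usually obtained from a constraint qualification or an error bound, see Burke [4] and Dolgopolik [5].

In finite dimensions, a steep valley can replace the constraint qualification. By the Łojasiewicz inequality, a polynomial problem on a compact semialgebraic set has an exact penalty of some positive order, see Warga [6] and Dedieu [7]. Hence the single augmenting function $1/\log(e+1/\|z\|)$ is exact for all these problems. It is natural to ask whether some coupling function does the same for infinite dimensional problems with equally simple data. The answer depends on which perturbation functions such problems can have.

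We study this question for Bellman's continuous linear program [8] with constant coefficients:

$$
\text{minimize}\ \int_0^1\langle c,x(t)\rangle\,dt\quad\text{subject to}\quad Bx(t)\le b+K\int_0^t x(s)\,ds,\quad x(t)\in[0,1]^n\ \text{ a.e.} \tag{1}
$$

Duality theorems under sign conditions go back to Tyndall [9], see also Anderson and Nash [10]. For the subclass of separated programs, under suitable hypotheses, Pullan [11] proved strong duality and Weiss [12] gave a finite simplex-type algorithm. Shindin and Weiss [13] extended the duality theory to a larger subclass with constant coefficients. Augmented Lagrangian methods for continuous-time programs were studied recently by do Monte et al. [14].

We show that the class (1) is universal. Let $V(b)$ denote the optimal value of (1).

- For each $m$ there are integer data $B,K,c,D$ such that every lsc convex function $[-1,1]^m\to[-1,1]\cup\{+\infty\}$ has the form $z\mapsto V(b+Dz)$ for some real vector $b$ (Theorem 4.2).
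- The sets of terminal values attainable with rational data are exactly the intersections of a cube with a computable sequence of rational half-spaces (Theorem 4.1).
- For one fixed triple $(B,K,c)$, every coupling function satisfying the equicontinuity condition $C_3$ of Sect. 5 fails to be exact at some feasible $b$ (Theorem 5.1). One program with integer data defeats all coupling functions having a computable modulus of continuity at the origin (Theorem 5.2).
- With rational data, no algorithm distinguishes optimal value $0$ from optimal value $1$ (Corollary 4.2). Exactness of a power penalty for a scalar perturbation is also undecidable (Theorem 5.3).

In particular, no finite algorithm solves all programs (1), even approximately.

Several ingredients of the proof come from earlier work. Piecewise affine maps can simulate machines, see Koiran et al. [15], and finite linear programs can simulate finite computations, see Dobkin et al. [16]. Boldrin and Montrucchio [17] used heavy discounting to make a prescribed smooth dynamics optimal for a concave maximization problem. Asarin and Maler [18] performed infinitely many steps in finite time with discontinuous vector fields. Our clock is a chattering extremal of the type found by Fuller [19] and Marchal [20]. A convex set containing all convex subsets of a lower dimensional ball as sections was constructed by Grząślewicz [21].

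The closest undecidability results that we know use nonconvex constraints. Fijalkow et al. [22] treat reachability for linear systems whose control set is a finite union of affine subspaces; for convex polytopes they obtain hardness relative to open problems on linear recurrences. Ben-Amram et al. [23] treat loops with integer variables. Here all variables are real and all constraints are linear and time-invariant. To our knowledge, neither universality nor undecidability was known for (1).

The paper is organized as follows. Section 2 describes the duality scheme and the sets that we represent. In Sect. 3 we represent these sets in discrete time. In Sect. 4 we compress the construction into the interval $[0,1]$ and prove universality. The last section contains the consequences for exact penalization and strong duality.

## 2 Statement of the Problem and Basic Definitions

On finite dimensional spaces, $\|\cdot\|$ denotes the maximum norm or the induced matrix norm, and $\mathbf 1$ is a vector of ones. In (1), $B$ and $K$ are $N\times n$ matrices. Let $X$ be the set of measurable functions $x:[0,1]\to[0,1]^n$, with the weak topology of $L^2$. It is a compact Hausdorff space.

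A *perturbation space* is a normed space $Z$ continuously embedded in $L^1([0,1];\mathbb R^N)$. Examples are the spaces $L^p$, the continuous functions, and any space of constant functions. Let $f(x,z)$ be the cost of $x$ if $x$ is feasible for (1) with $b$ replaced by $b+z(t)$, and $+\infty$ otherwise. The perturbation function is

$$\beta(z):=\inf_{x\in X}f(x,z).$$

Thus $\beta(z)=V(b+z)$ for constant $z$. Testing the constraints against bounded nonnegative functions shows that $f$ is lsc on $X\times Z$. Since $X$ is compact, $\beta$ and $V$ are lsc. Both are bounded below.

Following [3], let $Y$ be a nonempty set. A *coupling function* is a function $\rho:Z\times Y\times\mathbb R_+\to\mathbb R$ with these two properties:

($C_1$) Each $\rho(\cdot,y,r)$ vanishes at $0$ and is upper semicontinuous there.

($C_2$) For each neighborhood $O$ of $0$ and each $(y,\bar r)$, the quantity $\inf_{z\notin O}\{\rho(z,y,\bar r)-\rho(z,y,r)\}$ is positive for $r>\bar r$ and tends to $\infty$ with $r$.

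The augmented Lagrangian is $\inf_z\{f(x,z)-\rho(z,y,r)\}$, and the dual function is

$$q(y,r):=\inf_{z\in Z}\{\beta(z)-\rho(z,y,r)\}.\tag{2}$$

An element $y$ *supports an exact penalty representation* iff, for all large $r$, we have $q(y,r)=\beta(0)$ and the minimizers of the augmented Lagrangian are the solutions of (1).

**Remark 2.1** Suppose that (1) is feasible. By [3, Theorem 3.2], $\sup q=\beta(0)$ unless $q\equiv-\infty$. By [3, Theorem 3.3], $y$ supports an exact penalty representation iff $q(y,r)=\beta(0)$ for some $r$.

**Definition 2.1** A set $S\subset\mathbb R^m$ is *effective* iff

$$S=\{z\in[-R,R]^m:\ \ell_j(z)\le0\ \text{ for all } j\ge1\},\tag{3}$$

where $R$ is a positive integer and $(\ell_j)$ is a computable sequence of affine functions with integer coefficients. A *presentation* of $S$ consists of $R$ and an algorithm producing this sequence.

**Definition 2.2** A *linear system* is a set of conditions

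$$w(0)=0,\qquad \|\dot w(t)\|\le L\ \text{ and }\ Gw(t)+H\dot w(t)\le h\ \text{ a.e.},\qquad w(1)\in Q\tag{4}$$

on a Lipschitz function $w:[0,1]\to\mathbb R^p$. Here $L$ is a positive integer, $G,H,h$ are rational and constant, and $Q$ is a rational polyhedron. A set $S\subset\mathbb R^m$ is *attainable* iff it consists of the vectors $(w_1(1),\dots,w_m(1))$, where $w$ ranges over the solutions of some linear system.

For a compact convex set $S\subset\mathbb R^m\times\mathbb R$, put

$$\psi_S(z):=\min\{s:(z,s)\in S\},\qquad \min\emptyset:=+\infty.$$

Every lsc convex function $\psi:[-1,1]^m\to[-1,1]\cup\{+\infty\}$, extended by $+\infty$, has this form. It suffices to take $S=\{(z,s):\psi(z)\le s\le1\}$.

**Proposition 2.1** *Let $S\subset\mathbb R^{m+1}$ be attainable. From the corresponding linear system one can compute integer data $B,K,c,b,D$ such that $V(b+Dz)=\psi_S(z)$ for all $z\in\mathbb R^m$.*

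*Proof* The number $\psi_S(z)$ is the minimum of $w_{m+1}(1)$ subject to (4) and $\pm w_i(1)\le\pm z_i$ for $i\le m$. Take $x=(x_0,x^+,x^-)$ with values in $[0,1]^{1+2p}$, and substitute $w(t)=L\int_0^t(x^+-x^-)$. This gives exactly the functions with $w(0)=0$ and $\|\dot w\|\le L$. Add the constraint $-x_0\le-1$, so that $t=\int_0^tx_0$.

A terminal inequality $\langle a,w(1)\rangle\le\alpha$ is equivalent to

$$\langle a,w(t)\rangle\le\alpha+L\|a\|_1(1-t)\quad\text{for a.e. }t.\tag{5}$$

The cost and all constraints now have the form (1), and $z$ enters affinely in the right-hand side only. It remains to clear denominators in each row. □

## 3 Stationary Systems in Discrete Time

**Definition 3.1** A *stationary system* is a pair of rational polytopes $P_0\subset\mathbb R^p$ and $P\subset\mathbb R^p\times\mathbb R^p$. A *run* is a sequence $(s_k)_{k\ge0}$ with $s_0\in P_0$ and $(s_k,s_{k+1})\in P$ for all $k$.

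The runs form a convex set. Nevertheless, they can be forced to follow a nonlinear recursion. We relax the recursion to inequalities, adjoin the multipliers of a discounted linear program, and require its duality gap to vanish.

**Lemma 3.1** *Let $\Phi:\mathbb R^l\to\mathbb R^l$ have components $\Phi_i(u)=\max_j\{\langle a_{ij},u\rangle+e_{ij}\}$, with finitely many rational $a_{ij},e_{ij}$. Let $\bar u_0$ be rational and $\bar u_{k+1}=\Phi(\bar u_k)$. Suppose that $\|\bar u_k\|\le R$ for all $k$, where $R$ is an integer. From these data one can compute a stationary system in variables $(u,\pi,g)$ which has a run, and all of whose runs satisfy $u_k=\bar u_k$ for every $k$.*

*Proof* Put $A:=\sum_{i,j}\|a_{ij}\|_1$ and $\varepsilon:=1/(4A+2)$. We use the abbreviations

$$\mu_k:=\sum_{i,j}\pi_{k,ij}\,a_{ij},\qquad \delta_{k,ij}:=u_{k+1,i}-\langle a_{ij},u_k\rangle-e_{ij}.$$

The system consists of the bounds $\|u_k\|\le R$, $0\le\pi_{k,ij}\le2$, $|g_k|\le2AR$, the initial conditions $u_0=\bar u_0$, $g_0=\langle\mu_0,\bar u_0\rangle$, and the constraints

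$$\delta_{k,ij}\ge0,\qquad \sum_j\pi_{k,ij}=1+\varepsilon\mu_{k+1,i},\tag{6}$$

$$g_k-\varepsilon g_{k+1}=\sum_iu_{k+1,i}-\sum_{i,j}\pi_{k,ij}\,e_{ij}.\tag{7}$$

All these conditions are linear. The bounds give $\|\mu_k\|_1\le2A$, so $1+\varepsilon\mu_{k+1,i}\in[\frac12,\frac32]$.

Set $\Delta_k:=g_k-\langle\mu_k,u_k\rangle$. Given the equations in (6), condition (7) is equivalent to

$$\Delta_k-\varepsilon\Delta_{k+1}=\sum_{i,j}\pi_{k,ij}\,\delta_{k,ij}.\tag{8}$$

Along a run, $\Delta_0=0$ and $(\Delta_k)$ is bounded. Multiplying (8) by $\varepsilon^k$ and summing, we get

$$\sum_{k\ge0}\varepsilon^k\sum_{i,j}\pi_{k,ij}\,\delta_{k,ij}=0.$$

All terms are nonnegative, so all vanish. For each $k$ and $i$, some $\pi_{k,ij}$ is positive by (6), and the corresponding $\delta_{k,ij}$ is zero. Hence $u_{k+1}=\Phi(u_k)$, and $u_k=\bar u_k$ by induction.

To construct a run, take $u_k=\bar u_k$ and choose indices $j(k,i)$ with $\delta_{k,i\,j(k,i)}=0$. Fix an integer $\nu$ and put $\pi_k=0$ for $k\ge\nu$. For $k=\nu-1,\dots,0$, put $\pi_{k,i\,j(k,i)}=1+\varepsilon\mu_{k+1,i}$ and let the other entries be zero. By backward induction, all entries lie in $[0,2]$.

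Let $\nu\to\infty$ along a diagonal subsequence. The limit satisfies (6) for every $k$, and all products $\pi_{k,ij}\delta_{k,ij}$ vanish. With $g_k:=\langle\mu_k,\bar u_k\rangle$, condition (8), the bounds and the initial conditions hold. □

**Lemma 3.2** *Let an algorithm produce an infinite word over a finite alphabet $\Sigma$, and let $\circ\notin\Sigma$ be a blank symbol. One can compute a stationary system having a run, and rational affine functions $\chi_\alpha$ for $\alpha\in\Sigma\cup\{\circ\}$, with the following property. There is a sequence $(\alpha_k)_{k\ge0}$, obtained by inserting blanks in the word, such that every run satisfies*

$$\chi_{\alpha_k}(s_k)=0,\qquad \chi_\alpha(s_k)=1\quad\text{for }\alpha\ne\alpha_k.$$

*Proof* A counter machine has finitely many states and finitely many nonnegative integer counters $n_1,\dots,n_l$. A step changes the state and changes each counter by at most one. It is determined by the current state and by the set of counters equal to zero.

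Counter machines simulate Turing machines effectively, see Minsky [24]. We can therefore construct a machine that never stops, with states labelled by elements of $\Sigma\cup\{\circ\}$, whose successive nonblank labels spell the given word. Let $\alpha_k$ be its label at time $k$.

Encode a configuration by $\zeta=(e,2^{-n_1},\dots,2^{-n_l})$, where $e$ is the coordinate vector of the current state. Each code lies in one of the finitely many boxes

$$\Pi_\nu=\{e\}\times I_1\times\dots\times I_l,\qquad I_i\in\big\{[0,\tfrac12],\{1\}\big\}.$$

Distinct boxes are at distance at least $\frac12$. For codes in $\Pi_\nu$, a step is given by an affine map $F_\nu$, which replaces $e$ by a fixed coordinate vector and multiplies each remaining coordinate by $\frac12$, $1$ or $2$. On the unit cube, the components of $F_\nu$ lie in $[0,2]$. With componentwise maxima, define

$$\Phi'(\zeta):=\sum_\nu\max\{F_\nu(\zeta),\,4\operatorname{dist}(\zeta,\Pi_\nu)\mathbf 1\},\qquad \Phi''(\zeta):=\sum_\nu4\operatorname{dist}(\zeta,\Pi_\nu)\mathbf 1.$$

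Every component of $\Phi'$ and $\Phi''$ is a maximum of finitely many rational affine functions. For $\zeta\in\Pi_\nu$, the terms belonging to the other boxes cancel in the difference, so $\Phi'(\zeta)-\Phi''(\zeta)=F_\nu(\zeta)$.

Apply Lemma 3.1 to

$$\Phi(u',u''):=\big(\Phi'(u'-u''),\,\Phi''(u'-u'')\big),\qquad \bar u_0:=(\zeta_0,0),$$

where $\zeta_0$ is the initial code. The orbit is bounded by four times the number of boxes, and $\bar u_k'-\bar u_k''$ is the code at time $k$. Let $\chi_\alpha$ be one minus the sum of those coordinates of $u'-u''$ which correspond to states labelled $\alpha$. □

**Theorem 3.1** *From a presentation of an effective set $S\subset\mathbb R^m$, one can compute a stationary system such that $S$ is the set of vectors formed by the first $m$ coordinates of $s_0$, as $(s_k)$ ranges over all runs.*

*Proof* Write $S$ as in (3), and take $\Sigma:=\{-1,0,1\}^{m+1}\cup\{\#\}$. Expanding the coefficients of $\ell_j$ in binary, we have

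$$\ell_j(z)=\sum_{i=0}^{\nu_j-1}2^i\langle\epsilon^{j,i},(1,z)\rangle,\qquad \epsilon^{j,i}\in\{-1,0,1\}^{m+1}.$$

Apply Lemma 3.2 to the concatenation of the words $\epsilon^{j,0}\cdots\epsilon^{j,\nu_j-1}\#$ for $j\ge1$.

Put $\Theta:=1+mR$. Adjoin variables $z_k\in[-R,R]^m$, placed first, and $v_k\in[-\Theta,\Theta]$. The affine functions

$$E_\epsilon(v,z):=\tfrac12\big(v+\langle\epsilon,(1,z)\rangle\big),\qquad E_\#(v,z):=0,\qquad E_\circ(v,z):=v$$

map these ranges into $[-\Theta,\Theta]$. Writing $\chi_{\alpha,k}$ for the value of $\chi_\alpha$ at step $k$, impose $v_0=0$ and

$$z_{k+1}=z_k,\qquad |v_{k+1}-E_\alpha(v_k,z_k)|\le2\Theta\chi_{\alpha,k}\ \text{ for all }\alpha,\qquad v_k\le\Theta\chi_{\#,k}.$$

An inequality with $\chi_{\alpha,k}=1$ holds automatically. The new constraints thus say that $z_k$ is a constant $z$, that $v_{k+1}=E_{\alpha_k}(v_k,z)$, and that $v_k\le0$ whenever $\alpha_k=\#$. At the $j$th occurrence of $\#$ we have $v_k=2^{-\nu_j}\ell_j(z)$. Hence a run with $z_0=z$ exists iff $z\in S$. □

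## 4 Universality in Continuous Time

To execute an infinite run within $[0,1]$, we need a clock that ticks infinitely often and is defined by constant linear constraints. We start with a self-similar spiral of Fuller type. We use the convention $\operatorname{sgn}0=0$.

**Lemma 4.1** *There exist $\lambda\in(2,3)$, $t_*\in(0,1)$ and functions $\bar\xi,\bar\eta$ on $[0,1]$ with Lipschitz derivatives such that, with $\tau_k:=t_*+(1-t_*)\lambda^{-2k}$ for $k\ge0$:*

(a) *$\bar\xi=\bar\eta=0$ on $[0,t_*]$, $\bar\eta(1)=0$ and $\dot{\bar\eta}(1)=\frac15$;*

(b) *$\ddot{\bar\xi}=-\operatorname{sgn}\bar\eta$ and $\ddot{\bar\eta}=\operatorname{sgn}\bar\xi$ a.e.;*

(c) *$\bar\eta(\tau_k)=0$, and $\bar\eta$ has sign $(-1)^{k+1}$ on $(\tau_{k+1},\tau_k)$; moreover, $\bar\xi(\tau_k)$ has sign $(-1)^k$, and $\bar\xi$ has exactly one zero in $(\tau_{k+1},\tau_k)$;*

(d) *$(\bar\xi,\bar\eta)(t_*+\lambda^{-2}s)=-\lambda^{-4}(\bar\xi,\bar\eta)(t_*+s)$ for $0\le s\le1-t_*$.*

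*Proof* The polynomial $\lambda^4-2\lambda^3-2\lambda^2-2\lambda+1$ equals $-11$ at $2$ and $4$ at $3$. Let $\lambda\in(2,3)$ be a root, so that

$$\lambda^2(\lambda^2-2\lambda-1)=\lambda^2+2\lambda-1>0.\tag{9}$$

With $\mathrm i$ the imaginary unit, put

$$\theta:=\frac{(\lambda-1)^2}{2(1+\lambda^2)},\qquad \omega_0:=\theta(\lambda^2-2\lambda-1)>0,\qquad \omega:=\frac{(1-\mathrm i)(\lambda-1)}{1-\mathrm i\lambda}.$$

Then $\operatorname{Im}\omega=2\theta>\frac15$, because $\lambda>2$. On $[1,\lambda]$ define

$$W(t):=\omega_0+\omega(t-1)+\tfrac12(\mathrm i-1)(t-1)^2.$$

The definition of $\omega$ gives $\dot W(\lambda)=\mathrm i\lambda\dot W(1)$. Since $W$ is quadratic,

$$W(\lambda)-\omega_0=\tfrac12(\lambda-1)(1+\mathrm i\lambda)\omega=\theta\big[(1+2\lambda-\lambda^2)+\mathrm i(\lambda^2+2\lambda-1)\big].$$

By (9), $W(\lambda)=\mathrm i\lambda^2W(1)$.

The real part of $W$ is concave, positive at $1$ and zero at $\lambda$. The imaginary part is convex, and at $1$ it vanishes and has a positive derivative. Thus $W$ lies in the open first quadrant on $(1,\lambda)$, and there

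$$\ddot W=-\operatorname{sgn}\operatorname{Im}W+\mathrm i\operatorname{sgn}\operatorname{Re}W.\tag{10}$$

Extend $W$ to $(0,\infty)$ by $W(\lambda t)=\mathrm i\lambda^2W(t)$, and put $W(t)=0$ for $t\le0$. The two matching conditions above, together with $W=O(t^2)$ and $\dot W=O(t)$ as $t\downarrow0$, show that $W$ is $C^1$. Equation (10) is invariant under this scaling, so it holds a.e., and $\dot W$ is Lipschitz.

Choose $t_*$ with $(1-t_*)\operatorname{Im}\omega=\frac15$, and set

$$\bar\xi(t)+\mathrm i\bar\eta(t):=(1-t_*)^2\,W\Big(\frac{t-t_*}{1-t_*}\Big).$$

Items (a), (b) and (d) follow. The function $W$ lies in the open fourth quadrant on $(\lambda^{-1},1)$, on the negative imaginary axis at $\lambda^{-1}$, and in the open third quadrant on $(\lambda^{-2},\lambda^{-1})$. This gives (c) for $k=0$, and (d) gives it for all $k$. □

The *clock system* has as unknowns two functions $\xi,\eta$ with Lipschitz derivatives and four measurable functions $\xi^\pm,\eta^\pm$ with values in $[0,1]$. Its constraints are

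$$\xi(0)=\dot\xi(0)=\eta(0)=\dot\eta(0)=0,\quad |\ddot\xi|\le1,\quad|\ddot\eta|\le1,\quad \eta(1)=0,\quad\dot\eta(1)=\tfrac15,\tag{11}$$

$$\xi=\xi^+-\xi^-,\qquad \eta=\eta^+-\eta^-,\qquad \int_0^1(\xi^++\xi^-+\eta^++\eta^-)\,dt\le\tfrac15\,\xi(1).\tag{12}$$

It is a linear system in the sense of (4). The components of $w$ are $\xi,\dot\xi,\eta,\dot\eta$ and the primitives of $\xi^\pm,\eta^\pm$.

**Proposition 4.1** *The clock system has exactly one solution. It satisfies $\xi=\bar\xi$ and $\eta=\bar\eta$, and $\xi^\pm,\eta^\pm$ are a.e. the positive and negative parts of these functions.*

*Proof* For every pair $(\xi,\eta)$ satisfying (11), integration of the derivative of $\xi\dot\eta-\eta\dot\xi$ gives

$$\tfrac15\,\xi(1)=\int_0^1(\xi\ddot\eta-\eta\ddot\xi)\,dt.\tag{13}$$

By Lemma 4.1(b), $\frac15\bar\xi(1)=\int_0^1(|\bar\xi|+|\bar\eta|)$. Since $|\bar\xi|,|\bar\eta|\le\frac12$, the stated functions form a solution.

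Consider any solution. The pairs $(\xi,\bar\eta)$ and $(\bar\xi,\eta)$ also satisfy (11). By (12) and (13),

$$\int_0^1\big(\xi^++\xi^-+\eta^++\eta^-+|\bar\xi|+|\bar\eta|\big)\le\tfrac15\big(\xi(1)+\bar\xi(1)\big)=\int_0^1\big(\xi\ddot{\bar\eta}-\eta\ddot{\bar\xi}+\bar\xi\ddot\eta-\bar\eta\ddot\xi\big).$$

On the other hand, a.e. we have

$$\xi\ddot{\bar\eta}\le|\xi|\le\xi^++\xi^-,\qquad -\eta\ddot{\bar\xi}\le|\eta|\le\eta^++\eta^-,\qquad \bar\xi\ddot\eta\le|\bar\xi|,\qquad -\bar\eta\ddot\xi\le|\bar\eta|.$$

All these inequalities must therefore be equalities a.e. The first two chains identify $\xi^\pm,\eta^\pm$ as positive and negative parts. They also give $\xi=\eta=0$ on $[0,t_*]$, where $\ddot{\bar\xi}=\ddot{\bar\eta}=0$. On $(t_*,1)$ the functions $\bar\xi,\bar\eta$ are nonzero a.e., so the last two equalities give $\ddot\eta=\ddot{\bar\eta}$ and $\ddot\xi=\ddot{\bar\xi}$. Integrating twice completes the proof. □

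**Theorem 4.1** *A subset of $\mathbb R^m$ is attainable if and only if it is effective. A linear system can be computed from a presentation, and conversely.*

*Proof* Let $S$ be effective. Take the stationary system $(P_0,P)$ of Theorem 3.1, and let $\Theta\ge1$ be an integer bound for the norms of the points of $P$. Put $\gamma:=3^{-6}$, so that $\gamma<\lambda^{-6}$.

We first make the system homogeneous. If $P=\{(s,s'):A_0s+A_1s'\le e\}$, consider the following conditions on $\hat s=(s,a)$ and $\hat s'=(s',a')$:

$$A_0s+\gamma^{-1}A_1s'\le ae,\qquad a'=\gamma a.$$

Write them as $C\hat s+C'\hat s'\le0$. The sequences satisfying

$$\hat s_0\in P_0\times\{1\},\qquad C\hat s_k+C'\hat s_{k+1}\le0\quad(k\ge0)\tag{14}$$

are exactly the sequences $\hat s_k=\gamma^k(s_k,1)$, where $(s_k)$ is a run.

Adjoin to the clock system two Lipschitz vector functions $U^0,U^1$ vanishing at $0$. For an integer $M$ to be chosen below, impose $U^0(1)\in P_0\times\{1\}$ and

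$$\|\dot U^0\|\le M\eta^-,\qquad \|\dot U^1\|\le M\eta^+,\tag{15}$$

$$CU^0+C'U^1\le M(\eta^++\eta^-+\xi^-)\mathbf 1,\tag{16}$$

$$CU^1+C'U^0\le M(\eta^++\eta^-+\xi^+)\mathbf 1.\tag{17}$$

This is a linear system. We claim that the first $m$ coordinates of $U^0(1)$ range exactly over $S$. Superscripts of $U$ are read modulo $2$.

($\subset$) Consider a solution. By Proposition 4.1, we may take $\xi^\pm,\eta^\pm$ continuous, and then (16) and (17) hold at every $t$. Put $\hat s_k:=U^k(\tau_k)$. By (15) and Lemma 4.1(c), $U^{k+1}$ is constant on $[\tau_{k+1},\tau_k]$, so $U^{k+1}(\tau_k)=\hat s_{k+1}$.

At $\tau_k$, the right-hand side of (16) vanishes if $k$ is even, and that of (17) vanishes if $k$ is odd. In both cases $C\hat s_k+C'\hat s_{k+1}\le0$. Thus (14) holds, and the first $m$ coordinates of $U^0(1)=\hat s_0$ form a point of $S$.

($\supset$) Fix a nondegenerate compact interval $J_0\subset(\tau_1,\tau_0)$ containing the zero of $\bar\xi$, and put $J_k:=t_*+\lambda^{-2k}(J_0-t_*)$. By Lemma 4.1(c) and (d), there is an absolute rational constant $\kappa>0$ such that

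$$|J_k|\ge\kappa\lambda^{-2k},\qquad |\bar\eta|\ge\kappa\lambda^{-4k}\ \text{ on }J_k,\qquad |\bar\xi|+|\bar\eta|\ge\kappa\lambda^{-4k}\ \text{ on }[\tau_{k+1},\tau_k].\tag{18}$$

Choose $M\ge\max\{2\Theta/\kappa^2,\ (\|C\|+\|C'\|)\Theta/\kappa\}$.

Let $(\hat s_k)$ satisfy (14), so that $\|\hat s_k\|\le\Theta\gamma^k$. Put $U^0=U^1=0$ on $[0,t_*]$. On $[\tau_{k+1},\tau_k]$, let $U^{k+1}=\hat s_{k+1}$, and let $U^k$ equal $\hat s_{k+2}$ to the left of $J_k$, equal $\hat s_k$ to the right of $J_k$, and be affine on $J_k$. These functions are continuous on $[0,1]$. On $J_k$,

$$\|\dot U^k\|\le\frac{2\Theta\gamma^k}{\kappa\lambda^{-2k}}\le\frac{2\Theta}{\kappa}\lambda^{-4k}\le M|\bar\eta|.$$

Hence $U^0,U^1$ are Lipschitz and satisfy (15).

On $[\tau_{k+1},\tau_k]$, every component of the left-hand sides of (16) and (17) is at most $(\|C\|+\|C'\|)\Theta\gamma^k\le M\kappa\lambda^{-4k}$. By (18), both constraints hold on $J_k$. Suppose that $k$ is even.

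- To the right of $J_k$, the left-hand side of (16) is $C\hat s_k+C'\hat s_{k+1}\le0$. There $\bar\xi>0$, so the right-hand side of (17) is $M(|\bar\xi|+|\bar\eta|)\mathbf 1$, and (17) follows from (18).
- To the left of $J_k$, the left-hand side of (17) is $C\hat s_{k+1}+C'\hat s_{k+2}\le0$. There $\bar\xi<0$, and (16) follows from (18).

For odd $k$, the roles of (16) and (17) are exchanged. We have obtained a solution with $U^0(1)=\hat s_0$, which proves the claim. Every step of the construction is computable.

Conversely, let $S$ be attained by (4). For $\nu\ge1$, consider vectors $w^0=0,w^1,\dots,w^\nu$ such that $w^\nu\in Q$ and, for $0\le i<\nu$,

$$\nu\|w^{i+1}-w^i\|\le L,\qquad Gw^i+\nu H(w^{i+1}-w^i)\le h+\frac{L\|G\|}{\nu}\mathbf 1.$$

Let $S_\nu$ be the polytope formed by the first $m$ coordinates of $w^\nu$. Averaging (4) over $[i/\nu,(i+1)/\nu]$ shows that $S\subset S_\nu$.

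If $z$ lies in every $S_\nu$, the corresponding piecewise affine interpolants satisfy (4) with $h$ increased by $2L\|G\|\mathbf 1/\nu$. A subsequence converges uniformly, with derivatives converging weakly in $L^2$, to a solution of (4). Thus $z\in S$, and $S=\bigcap_\nu S_\nu$. Fourier–Motzkin elimination computes integer inequalities for each $S_\nu$, and these give a presentation of $S$ with $R=L$. □

The next lemma supplies the effective sets that we need.

**Lemma 4.2**

(i) *Let $T_1\supset T_2\supset\cdots$ be compact subsets of $[-1,1]^m$, given by a computable sequence of semialgebraic descriptions with rational coefficients. Then $\operatorname{conv}\bigcap_\nu T_\nu$ is effective, and a presentation can be computed from an algorithm for that sequence.*

(ii) *Let $T$ be a set of points of the form $(a,\|a\|_2^2,v)$. The section of $\operatorname{conv}T$ over a point $(a,\|a\|_2^2)$ is the convex hull of the section of $T$ over that point.*

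*Proof* (i) Let $S$ be the convex hull, which is compact. Enumerate all pairs $(\ell,\nu)$, where $\ell$ is affine with integer coefficients. Output $\ell$ if $\ell<0$ on $T_\nu$, and output the zero function otherwise. This test is decidable by Tarski's theorem [25]. Every output is nonpositive on $S$.

If $z\notin S$, strict separation and rational approximation give an integer $\ell$ with $\ell(z)>0$ and $\ell<0$ on $S$. By compactness, $\ell<0$ on some $T_\nu$, so $\ell$ is among the outputs.

(ii) If a convex combination $\sum_i\theta_i(a_i,\|a_i\|_2^2)$ equals $(a,\|a\|_2^2)$, then $\sum_i\theta_i\|a_i-a\|_2^2=0$. □

**Theorem 4.2**

(i) *From a presentation of an effective set $S\subset\mathbb R^{m+1}$, one can compute integer data $B,K,c,b,D$ such that $V(b+Dz)=\psi_S(z)$ for all $z\in\mathbb R^m$.*

(ii) *For each $m$ there are integer data $B,K,c,D$ with the following property. For every lsc convex function $\psi:\mathbb R^m\to[-1,1]\cup\{+\infty\}$ with $\operatorname{dom}\psi\subset[-1,1]^m$, there is $b\in\mathbb R^N$ such that*

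$$V(b+Dz)=\psi(z)\quad\text{for all }z\in\mathbb R^m.$$

*Proof* Item (i) follows from Theorem 4.1 and Proposition 2.1.

For (ii), let $(\ell_j)_{j\ge1}$ be a computable list of all integer affine functions on $\mathbb R^{m+1}$. For a binary sequence $\alpha$, put

$$a(\alpha):=\sum_{j\ge1}2\alpha_j3^{-j},\qquad S_\alpha:=\{v\in[-1,1]^{m+1}:\ \ell_j(v)\le0\ \text{ whenever }\alpha_j=1\}.$$

The map $\alpha\mapsto a(\alpha)$ is injective. By strict separation, every compact convex subset of $[-1,1]^{m+1}$ equals some $S_\alpha$.

Let $T$ be the set of all points $(a(\alpha),a(\alpha)^2,v)$ with $v\in S_\alpha$. Let $T_\nu$ be the union, over $\alpha\in\{0,1\}^\nu$, of the sets of points $(a,a^2,v)$ such that

$$0\le a-\sum_{j\le\nu}2\alpha_j3^{-j}\le3^{-\nu},\qquad \|v\|\le1,\qquad \alpha_j\ell_j(v)\le0\quad(j\le\nu).$$

These sets decrease to $T$. By Lemma 4.2, $\operatorname{conv}T$ is effective, and its section over $(a(\alpha),a(\alpha)^2)$ is $S_\alpha$. Applying (i) to $\operatorname{conv}T$, we obtain integer data $B,K,c,b^0,b^1,b^2,D$ with

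$$V\big(b^0+a(\alpha)b^1+a(\alpha)^2b^2+Dz\big)=\psi_{S_\alpha}(z)$$

for all $\alpha$ and $z$. Choose $\alpha$ such that $S_\alpha=\{(z,s):\psi(z)\le s\le1\}$. □

One quadratic term in the parameterization removes the restriction to convex functions.

**Corollary 4.1** *Take the data of Theorem 4.2(ii) in dimension $m+1$. For every lsc function $\psi:\mathbb R^m\to[-1,1]\cup\{+\infty\}$ with domain in the Euclidean unit ball, there is $b$ such that $V\big(b+D(z,\|z\|_2^2)\big)=\psi(z)$ for all $z$.*

*Proof* Let $S$ be the convex hull of the compact set $\{(z,\|z\|_2^2,s):\psi(z)\le s\le1\}$. By Lemma 4.2(ii), $\psi_S(z,\|z\|_2^2)=\psi(z)$. Apply Theorem 4.2(ii) to $\psi_S$. □

**Corollary 4.2** *There are fixed integer data $B,K,c$ and a computable sequence of rational vectors $b_k$ such that $V(b_k)=1$ if the $k$th Turing machine halts, and $V(b_k)=0$ otherwise. Moreover, feasibility of (1) with integer data is undecidable.*

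*Proof* Let $h(k,\nu)=1$ if machine $k$ halts within $\nu$ steps, and $h(k,\nu)=0$ otherwise. The sets

$$T_\nu:=\{(a,a^2,s):0\le a\le2^{-\nu},\ 0\le s\le1\}\ \cup\bigcup_{1\le k<\nu}\{(2^{-k},4^{-k})\}\times[h(k,\nu),1]$$

decrease. Put $S:=\operatorname{conv}\bigcap_\nu T_\nu$. By Lemma 4.2, $S$ is effective and $\psi_S(2^{-k},4^{-k})=\sup_\nu h(k,\nu)$. Theorem 4.2(i) gives the first statement. For the second, add the constraint that the cost be nonpositive, written as in (5), and clear denominators. □

## 5 Exact Penalty Representation and Strong Duality

The function $\rho$ equal to $0$ at $z=0$ and to $-r$ elsewhere satisfies $C_1$ and $C_2$, and it is exact for every feasible program (1). A negative result therefore needs some continuity at the origin. We use the following condition.

($C_3$) The set $Y\times\mathbb R_+$ is the union of nonempty sets $\Omega_1,\Omega_2,\dots$ such that, for each $j$,

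$$\liminf_{z\to0}\ \inf_{(y,r)\in\Omega_j}\rho(z,y,r)\ge0.$$

**Remark 5.1** Condition $C_3$ holds if $Y$ is $\sigma$-compact and $\rho$ is jointly continuous. It also holds if $Y=Z^*$ and $\rho(z,y,r)=\langle y,z\rangle-\sigma(z,r)$, where $\sigma$ is nondecreasing in $r$ and $\sigma(z,r)\to0$ as $z\to0$. In that case take $\Omega_j=\{(y,r):\|y\|_{Z^*}\le j,\ r\le j\}$. This covers the proximal and sharp Lagrangians of [1], power penalties of every order, and the logarithmic function of Sect. 1.

**Theorem 5.1** *There are integer data $B,K,c$ and an integer vector $d$ with the following property. Let $Z$ be a perturbation space containing the constant function $d$, let $\rho$ be a coupling function satisfying $C_3$, and let $\varepsilon_j\in(0,\frac12]$ tend to $0$. Then there is $b\in\mathbb R^N$ such that $V(b)=0$ and*

$$q(y,r)\le-\varepsilon_j\quad\text{for all }j\text{ and all }(y,r)\in\Omega_j.$$

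*In particular, no element of $Y$ supports an exact penalty representation.*

*Proof* Take the data of Theorem 4.2(ii) for $m=1$, and let $d$ be the only column of $D$. By $C_3$, there are $\delta_j\in(0,1/j]$ with $\rho(\delta_jd,y,r)\ge-\varepsilon_j$ on $\Omega_j$. Let $S$ be the convex hull of the compact set

$$\{(0,0)\}\cup\{(\delta_j,-2\varepsilon_j):j\ge1\}.$$

Then $\psi_S(0)=0$ and $\psi_S(\delta_j)\le-2\varepsilon_j$. Choose $b$ with $V(b+\delta d)=\psi_S(\delta)$ for all $\delta\in\mathbb R$. For $(y,r)\in\Omega_j$, (2) gives

$$q(y,r)\le\beta(\delta_jd)-\rho(\delta_jd,y,r)\le-\varepsilon_j.\qquad\square$$

Thus the zero duality gap of Remark 2.1 may be approached arbitrarily slowly. In Theorem 5.1, the vector $b$ is real and depends on $\rho$. We now give one program with integer data which works for a large class of coupling functions at once.

We say that $\rho(\cdot,y,r)$ has a *computable modulus at $0$* iff there is a computable sequence of positive integers $\nu(k)$ such that $|\rho(z,y,r)|\le1/k$ whenever $\|z\|_Z\le1/\nu(k)$. No uniformity in $(y,r)$ is required.

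**Theorem 5.2** *There are integer data $B,K,c,b,d$ such that $V(b)$ is a noncomputable real number and the following holds. If $Z$ contains the constant function $d$, and each $\rho(\cdot,y,r)$ has a computable modulus at $0$, then no element of $Y$ supports an exact penalty representation.*

*Proof* By Specker [26], there is a computable nondecreasing sequence of rationals $s_j\in[0,1]$ whose limit $s_\infty$ is not computable. The sets

$$T_\nu:=\big([0,1/\nu]\times[s_\nu,1]\big)\ \cup\bigcup_{1\le j<\nu}\{1/j\}\times[s_j,1]$$

decrease. For $S:=\operatorname{conv}\bigcap_\nu T_\nu$ we have $\psi_S(0)=s_\infty$ and $\psi_S(1/j)\le s_j$. Lemma 4.2(i) and Theorem 4.2(i) give integer data with $V(b+\delta d)=\psi_S(\delta)$.

Suppose that $q(y,r)=\beta(0)$. By (2),

$$0\le s_\infty-s_j\le-\rho(d/j,y,r)\quad\text{for all }j.$$

Fix a positive integer $l\ge\|d\|_Z$. Then $s_{l\nu(k)}$ is within $1/k$ of $s_\infty$ for every $k$. This makes $s_\infty$ computable, a contradiction. □

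We next show that the criterion in [3, Theorem 3.3] cannot be replaced, on the class (1), by an equivalent condition that an algorithm can check. Recall that a set is $\Sigma^0_3$-*hard* iff every set defined by a formula $\exists\forall\exists$ over a decidable predicate reduces to it by a computable map. Neither such a set nor its complement is recursively enumerable.

**Theorem 5.3** *Fix $\vartheta>0$. For integer data $B,K,c,b,d$ with $d\neq0$, identify $Z=\mathbb Rd$ with $\mathbb R$, and let $Y=\mathbb R$ and $\rho(z,y,r)=yz-r|z|^\vartheta$. The set of data for which (1) is feasible and has an exact penalty representation is $\Sigma^0_3$-hard. The reduction uses only programs with optimal value $0$.*

*Proof* Let $E_k$ be the $k$th recursively enumerable set of positive integers, and let $E_{k,\nu}$ be its part listed within $\nu$ steps. The set of $k$ for which $E_k$ is cofinite is $\Sigma_3^0$-complete, see Soare [27, Chap. IV]. Apply Lemma 4.2(i) to the decreasing sets

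$$T_\nu:=\big([0,2^{-\nu}]\times[-1/\nu,0]\big)\cup\{(2^{-j},-1/j):\ 1\le j<\nu,\ j\notin E_{k,\nu}\}.$$

By Theorem 4.2(i), we can compute from $k$ integer data with $\beta=\psi_S$, where

$$S=\operatorname{conv}\big(\{(0,0)\}\cup\{(2^{-j},-1/j):j\notin E_k\}\big).$$

In particular, $\beta(0)=0$.

If $E_k$ is cofinite, choose $y$ with $2^{-j}y\le-1/j$ for all $j\notin E_k$. Then $\beta(z)\ge yz$ for all $z$, so $q(y,0)=0$. By Remark 2.1, $y$ supports an exact penalty representation.

Otherwise, for any $(y,r)$, a sufficiently large $j\notin E_k$ gives

$$q(y,r)\le-1/j+|y|2^{-j}+r2^{-\vartheta j}<0.\qquad\square$$

The bounds on $x$ make $\beta$ lsc. Our last example shows that strong duality itself becomes undecidable when two of the upper bounds are removed.

**Example 5.1** Take the program of Corollary 4.2 with right-hand side $b_k$. It contains the variable $x_0$ and the row $-x_0\le-1$ from the proof of Proposition 2.1. Put $L:=\|c\|_1$. Adjoin nonnegative scalar variables $x',x''\in L^2$, replace the cost by $-\int_0^1x''$, and add the constraints

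$$\int_0^tx''\le x'(t),\qquad \int_0^tx'\le0,\qquad \int_0^t\big(x''+\langle c,x\rangle+Lx_0\big)\le1+L.$$

This program is feasible, and every feasible point has $x'=x''=0$. Its optimal value is therefore $0$. Perturb all rows by constants, and use the sharp coupling $\rho(z,y,r)=\langle y,z\rangle-r\|z\|$.

Suppose that $V(b_k)=0$. Take $x$ with original cost $0$. Let $x''=1/\delta$ on $[1-\delta,1]$ and $x''=0$ elsewhere, and let $x'(t)=\int_0^tx''$. The new cost is $-1$, and only the second new constraint is violated, by at most $\delta/2$. Letting $\delta\downarrow0$ gives $\sup q\le-1$.

Suppose that $V(b_k)=1$, and let $\bar z$ be the part of $z$ acting on the original rows. The third new constraint at $t=1$ gives

$$\beta(z)\ge V(b_k+\bar z)-1-(1+L)\|z\|.$$

Since $V$ is lsc and bounded below, $\beta$ is lsc at $0$ and $q(0,1+L)>-\infty$. By [3, Theorem 3.2], $\sup q=0$.

Hence the duality gap vanishes if and only if the $k$th Turing machine halts.

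**Remark 5.2** The programs constructed here have no strictly feasible point, and we have not tried to minimize their size. Our results do not conflict with exactness theorems that assume a constraint qualification, nor with the theory of the subclasses in [9, 11–13]. They show that restrictions of this kind cannot be replaced by a choice of coupling function satisfying $C_3$.
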